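# Distribution-Free Stochastic Kriging for Inadequate Simulation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou and Zhang (2018) proved that the outputs of an inadequate simulation model, combined with observations of the real system, predict better than either source alone. Their predictor requires the covariance matrix of the simulation errors, and its plug-in version can be arbitrarily worse than ignoring the simulation. This paper obtains the improvement without knowledge of the variances, the correlations or the distribution of the errors. We construct an explicit predictor that beats prediction from real data alone for all symmetric errors, with or without moments, as soon as there are three replications. Two replications do not suffice for any predictor. With $k$ design points and $n\ge k+2$ replications, our predictor secures the share $(1-(k+1)/n)^2$ of the improvement available with known covariance, and the share $1-(k+1)/n$ if the errors are i.i.d. normal. Both shares are exactly minimax, for every design. A second predictor also recovers the comparison with prediction from simulation alone, at a cost that is optimal to first order. Finally, we treat skewed errors. The guarantee survives under bounds on the kurtosis and the density, and is impossible under a kurtosis bound alone.

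## 1 Introduction

A stochastic simulation model is usually too slow to run at every input of interest, so its response surface is approximated by a metamodel. Stochastic kriging (SK), due to Ankenman et al. (2010), treats the surface as a Gaussian random field and weights the outputs according to their precision. The surface itself may differ from that of the real system. Kennedy and O'Hagan (2001) model this difference by a second Gaussian random field, which is learned from real data.

Zou and Zhang (2018) join the two ideas in a metamodel called SK-i. Their main result, Theorem 2, compares it with two competitors. The mean squared error (MSE) of SK-i is at most that of Gaussian process regression (GPR) on the real data, and at most that of SK on the simulation outputs. In particular, even a crude simulation model never harms prediction.

The theorem takes the covariance matrix of the simulation errors as known. In practice the variances must be estimated, common random numbers (CRN) create correlations of unknown form (Chen et al. 2012), and the errors need not be normal. For the predictor that uses sample variances, Zou and Zhang prove unbiasedness under normality, but no comparison of MSEs. We show in §2.2 that for non-normal errors its MSE is unbounded, whatever the number of replications. The present paper asks how much of the guarantee can be kept by a predictor that does not know the law of the errors.

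Estimated parameters in kriging have been studied from other angles. Wang and Haaland (2019) control the resulting error through the design, and Kleijnen and Mehdad (2016) assess the variance of the predictor by bootstrapping. Chen et al. (2026) split the benefit of auxiliary data in Gaussian models into a known-parameter gain and an estimation penalty, which they expand asymptotically. The closest finite-sample results concern the estimation of a common mean from samples with unknown variances. Conditions under which pooling improves on a single sample were found for normal data by Graybill and Deal (1959), Brown and Cohen (1974), and Norwood and Hinkelmann (1977). See Chiou and Cohen (1985) for mean vectors and Cohen (1976) for other location families. To our knowledge, no earlier result guarantees a share of the known-covariance gain of kriging uniformly over a nonparametric class of errors.

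Our construction draws on several known ideas. We split a Gaussian vector into independent pieces, as in data thinning (Neufeld et al. 2024), and then apply the matrix shrinkage rule of Efron and Morris (1972). The loss $(k+1)/n$ for normal errors is their relative savings loss. The extension to other errors rests on applying the identity of Stein (1981) to the *response surface*, which is Gaussian even when the errors are not. The errors are then handled by sign changes, as in Eaton and Efron (1970).

The paper makes three contributions. First, we prove that the comparison with GPR, including its equality condition, holds for an explicit predictor under all symmetric errors and any dependence across design points. We bound its gain from below, and show that no predictor has a better bound for any number of replications or design points.

Second, we recover the comparison with SK. A truncated plug-in predictor performs as well as SK-i with known covariance and about $2(k+1)$ fewer replications, apart from an exponentially small term. Both losses are unavoidable.

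Third, we examine the role of symmetry. The first predictor retains its guarantee for skewed errors with bounded kurtosis and density, given enough replications. Without the density bound, no nontrivial predictor does.

In §2 we state the model and define the predictor. In §3 we compare it with GPR, establish its optimality, and treat SK. In §4 we study skewness, and §5 concludes. The longer proofs are in the Appendices.

## 2 Model Formulation

We first recall SK-i in a form suited to our analysis, and then remove the knowledge of the error distribution.

### 2.1 The SK-i Metamodel

The response surfaces of the simulation model and of the real system are
$$
\mathsf Y(x)=f(x)^\top\beta+\mathsf M(x),\qquad \mathsf Z(x)=\rho\,\mathsf Y(x)+g(x)^\top\gamma+\mathsf W(x).
$$
The real data $z$ consist of finitely many values of $\mathsf Z$, each observed with error. The simulation model is run $n$ times at the design points $x_1,\dots,x_k$. Replication $j$ returns the vector $\mathbf Y+\epsilon_j$, where $\mathbf Y=(\mathsf Y(x_1),\dots,\mathsf Y(x_k))^\top$. The goal is to predict $\mathsf Z(x_0)$.

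**Assumption 1.** $\mathsf M$ and $\mathsf W$ are centered Gaussian random fields, and $\operatorname{Cov}(\mathbf Y)$ is positive definite. The observation errors are i.i.d. centered normal with positive variance. The two fields, the observation errors and $(\epsilon_1,\dots,\epsilon_n)$ are mutually independent. Everything except the law of $(\epsilon_1,\dots,\epsilon_n)$ is known.

The GPR predictor is $\widehat{\mathsf Z}_{\rm GPR}=\mathbb E[\mathsf Z(x_0)\mid z]$. Put
$$
R=\mathsf Z(x_0)-\widehat{\mathsf Z}_{\rm GPR},\qquad m=\mathbf Y-\mathbb E[\mathbf Y\mid z],\qquad K=\operatorname{Cov}(m),\qquad c=\operatorname{Cov}(m,R).
$$
The pair $(R,m)$ is centered Gaussian and independent of $z$ and of the simulation errors. The matrix $K$ is positive definite, and $K$ and $c$ are known. In the notation of Zou and Zhang, $c=C_1-V_{12}V_{22}^{-1}C_2$. Subtracting $\mathbb E[\mathbf Y\mid z]$ from the outputs leaves
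$$
y_j=m+\epsilon_j,\qquad j=1,\dots,n.
$$
Bars will denote averages over $j$.

Every predictor can be written as $\widehat{\mathsf Z}_{\rm GPR}+\varphi$ for a *correction* $\varphi$. Its *gain* is
$$
G(\varphi)=\mathrm{MSE}_{\rm GPR}-\mathrm{MSE}(\widehat{\mathsf Z}_{\rm GPR}+\varphi)=2\,\mathbb E[R\varphi]-\mathbb E[\varphi^2], \tag{1}
$$
with $G(\varphi)=-\infty$ if $\mathbb E[\varphi^2]=\infty$. Suppose that the errors have mean zero and finite variances, and let $D=\operatorname{Cov}(\bar\epsilon)$. Then $G(w^\top\bar y)=2c^\top w-w^\top(K+D)w$. SK-i is the best linear predictor. It uses $w=(K+D)^{-1}c$ and has gain
$$
G^*=c^\top(K+D)^{-1}c .
$$
Theorem 2(i) of Zou and Zhang states that $G^*\ge0$, with equality if and only if $c=0$.

### 2.2 Prediction with Unknown Error Distribution

From now on a correction may not depend on the law of the errors. It is any measurable function of $y_1,\dots,y_n$ and of auxiliary variables that have a fixed law and are independent of $(R,m,\epsilon_1,\dots,\epsilon_n)$. The real data $z$ count as auxiliary variables.

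**Assumption 2.** The vectors $\epsilon_1,\dots,\epsilon_n$ are independent, and each $\epsilon_j$ has the same law as $-\epsilon_j$.

The coordinates of $\epsilon_j$ may be arbitrarily dependent, so CRN is allowed. No moments are required, and the law may vary with $j$.

The usual plug-in method fails under Assumption 2. Let all errors be independent and equal to $\pm L$ with equal probabilities. With probability $2^{-k(n-1)}$ all sample variances vanish, and the plug-in correction is $c^\top K^{-1}\bar y$. Its MSE is therefore at least $2^{-k(n-1)}L^2|K^{-1}c|^2$. If $c\ne0$, this tends to infinity with $L$, whereas $\mathrm{MSE}_{\rm GPR}$ does not depend on $L$.

We now define our predictor. Fix a $k\times p$ matrix $B$ of rank $p\le n-2$, whose columns span the weight vectors to be considered. The main case is $B=I_k$. Write $c_B=B^\top c$ and $K_B=B^\top KB$.

1. Generate $g_1,\dots,g_n$ independently from $N(0,nK_B)$, and set $u_j=B^\top y_j+g_j-\bar g$.
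2. Compute $s=\sum_j u_j$ and $A=\sum_j u_ju_j^\top$.
3. Predict $\mathsf Z(x_0)$ by $\widehat{\mathsf Z}_{\rm GPR}+\varphi_B$, where
$$
\varphi_B=(n-p-1)\,c_B^\top A^{-1}s. \tag{2}
$$

The first step removes the dependence that the common term $m$ creates between replications. The Gaussian vectors $m_j=B^\top m+g_j-\bar g$ satisfy
$$
\operatorname{Cov}(m_i,m_j)=K_B+nK_B\big(1_{\{i=j\}}-1/n\big)=nK_B1_{\{i=j\}}.
$$
Hence
$$
u_j=m_j+B^\top\epsilon_j,\qquad m_1,\dots,m_n\ \text{i.i.d. }N(0,nK_B),\qquad \operatorname{Cov}(m_j,R)=c_B. \tag{3}
$$

The following identity needs no assumption on the law of the errors.

**Proposition 1.** *Let $a=n-p-1$ and $q=c_B^\top A^{-1}c_B$. Under Assumption 1, $\mathbb E[q]<\infty$ and*
$$
G(\varphi_B)=a^2\,\mathbb E[q]-\sum_{i\ne j}\mathbb E\Big[2aq\,u_i^\top A^{-1}u_j+a(a+2)\,(c_B^\top A^{-1}u_i)(c_B^\top A^{-1}u_j)\Big]. \tag{4}
$$

*Proof.* We may assume $c_B\ne0$. Condition on the errors. By (3), the $p\times n$ matrix $U=(u_1,\dots,u_n)$ is then nondegenerate Gaussian.

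We first check integrability. Change coordinates so that $nK_B=I$ and $c_B$ is a multiple of the first unit vector. Then $|c_B|^2/q$ is the squared distance from the first row of $U$ to the span of the other rows. Given those rows, it is noncentral chi-squared with $n-p+1\ge3$ degrees of freedom. Thus $\mathbb E[q]\le|c_B|^2/a$, uniformly in the errors. Since $U^\top A^{-1}U$ is an orthogonal projection, we have $|u_i^\top A^{-1}u_j|\le1$ and $(c_B^\top A^{-1}u_i)^2\le q$. So $\varphi_B^2$ and all terms in (4) are bounded by constant multiples of $q$.

Let $\partial$ be the derivative in the direction that adds $c_B$ to every $u_j$. Then $\partial s=nc_B$ and $\partial A=c_Bs^\top+sc_B^\top$, so
$$
\partial\varphi_B=a\big[nq-q\,s^\top A^{-1}s-(c_B^\top A^{-1}s)^2\big].
$$
This too is bounded by a multiple of $q$. The matrices of rank less than $p$ form an algebraic set of codimension $n-p+1\ge3$, so $\varphi_B$ is smooth on almost every line in the direction of $\partial$. Gaussian integration by parts and (3) now give $\mathbb E[R\varphi_B]=\mathbb E[\partial\varphi_B]$. By (1),
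$$
G(\varphi_B)=\mathbb E\big[2aq\,(n-s^\top A^{-1}s)-a(a+2)(c_B^\top A^{-1}s)^2\big].
$$
Substitute $ss^\top=A+\sum_{i\ne j}u_iu_j^\top$. The terms outside the sum equal $[2a(n-p)-a(a+2)]q=a^2q$, which proves (4). ∎

## 3 Analysis of the Proposed Predictor

In this section we quantify the gain of (2), show that the bound cannot be improved, and then turn to SK. Write
$$
\eta_p=\max\Big\{0,\,1-\frac{p+1}{n}\Big\},\qquad G_B^*=c_B^\top\big[B^\top(K+D)B\big]^{-1}c_B .
$$
Thus $G_B^*$ is the largest gain of $w^\top\bar y$ over $w$ in the column space of $B$, and $G_B^*=G^*$ for $B=I_k$.

### 3.1 Comparison with GPR

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $n\ge p+2$. Then:*

*(i) $G(\varphi_B)\ge0$, with equality if and only if $c_B=0$;*

*(ii) if the errors have finite variances, then $G(\varphi_B)\ge\eta_p^2\,G_B^*$;*

*(iii) if $\epsilon_1,\dots,\epsilon_n$ are i.i.d. normal, then $G(\varphi_B)=\eta_p\,G_B^*$.*

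*Proof.* By (3), the $u_j$ are independent and symmetric. Replacing $u_i$ by $-u_i$ preserves their joint law, $A$ and $q$, but changes the sign of the $(i,j)$ term in (4). All these terms therefore vanish, and
$$
G(\varphi_B)=(n-p-1)^2\,\mathbb E[c_B^\top A^{-1}c_B].
$$
This proves (i). If the variances are finite, then $\mathbb E[A]=n^2B^\top(K+D)B$. The map $A\mapsto c_B^\top A^{-1}c_B$ is convex, so Jensen's inequality gives (ii). In case (iii), $A$ is Wishart with $n$ degrees of freedom and scale matrix $S=nB^\top(K+D)B$. Hence $\mathbb E[A^{-1}]=S^{-1}/(n-p-1)$, which gives (iii). ∎

For $B=I_k$, statement (ii) reads
$$
\mathrm{MSE}(\widehat{\mathsf Z}_{\rm GPR}+\varphi_I)\ \le\ \mathrm{MSE}_{\rm GPR}-\Big(1-\frac{k+1}{n}\Big)^2\big(\mathrm{MSE}_{\rm GPR}-\mathrm{MSE}_{\text{SK-i}}\big),
$$
where SK-i is given the true covariance matrix and our predictor is not.

When $k$ is large, one can take any guess $D_0$ of the covariance matrix and use the single column $B=(K+D_0)^{-1}c$. Then $c_B>0$ whenever $c\ne0$. If $c=0$, we make no correction. So **with three replications, Theorem 2(i) of Zou and Zhang holds with the same equality condition, for every design and without knowledge of the error distribution**. A correct guess secures the share $(1-2/n)^2$ of $G^*$, and a wrong guess still improves on GPR. The improvement is strict even for Cauchy errors, where every nonzero linear correction has infinite MSE.

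The randomization in (2) is a convenience. Averaging $\varphi_B$ over $g_1,\dots,g_n$ gives a nonrandomized correction whose gain is at least as large.

### 3.2 Optimality

The next result applies to all corrections, including nonlinear and randomized ones. Its proof is in Appendix A.

**Theorem 2.** *Suppose that Assumption 1 holds and $c\ne0$. Let $n,k\ge1$, and let $\varphi$ be any correction.*

*(i) If $G(\varphi)\ge\eta G^*$ for all errors with finite variances that satisfy Assumption 2, then $\eta\le\eta_k^2$.*

*(ii) If $G(\varphi)\ge\eta G^*$ for all i.i.d. centered normal error vectors, then $\eta\le\eta_k$.*

*(iii) If $n\le2$ and $G(\varphi)\ge0$ for all i.i.d. centered normal error vectors, then $\varphi=0$ almost everywhere.*

Theorems 1 and 2 determine the minimax share exactly:
$$
\sup_\varphi\ \inf_{\text{symmetric errors}}\frac{G(\varphi)}{G^*}=\eta_k^2,\qquad
\sup_\varphi\ \inf_{\text{i.i.d. normal errors}}\frac{G(\varphi)}{G^*}=\eta_k .
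$$
These values do not depend on the locations of the design points or on the covariance functions. There are three regimes. For $n\le2$, the simulation outputs cannot be used without a risk of harm. For $3\le n\le k+1$, a strict improvement can be guaranteed, but no fixed positive share of $G^*$. For $n\ge k+2$, the single correction $\varphi_I$ is minimax in both problems.

### 3.3 Comparison with SK

The correction (2) gives up a share of $G^*$ even when the simulation errors are very small. A comparison with SK needs a loss that shrinks with the errors. For this purpose we truncate the plug-in correction:
$$
\widehat V=K+\frac1{n^2}\sum_{j=1}^n(y_j-\bar y)(y_j-\bar y)^\top,\qquad
t=\frac{\bar y^\top\widehat V^{-1}\bar y}{n},\qquad
\varphi_{\rm tr}=\frac{c^\top\widehat V^{-1}\bar y}{\max\{1,t\}}. \tag{5}
$$
The truncation acts only when the outputs lie much farther from their GPR forecast than the estimated variability can explain.

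For $\nu>0$, let $G^*(\nu)$, $\mathrm{MSE}_{\text{SK-i}}(\nu)$ and $\mathrm{MSE}_{\rm SK}(\nu)$ refer to the known-covariance predictors when $D$ is replaced by $(n/\nu)D$. For i.i.d. errors, this means running $\nu$ replications in place of $n$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold, the errors have finite variances, and $n\ge Ck$. Put*
$$
\nu=n-2(k+1)-Ck^2/n,\qquad \alpha=e^{-n/C}.
$$
*Then $G(\varphi_{\rm tr})\ge(1-\alpha)\,G^*(\nu)$. Consequently,*
$$
\mathrm{MSE}(\widehat{\mathsf Z}_{\rm GPR}+\varphi_{\rm tr})\le(1-\alpha)\min\big\{\mathrm{MSE}_{\rm GPR},\,\mathrm{MSE}_{\rm SK}(\nu)\big\}+\alpha\,\mathrm{MSE}_{\rm GPR}.
$$

The proof is in Appendix B. Both losses in the bound on the gain are necessary.

**Proposition 2.** *Suppose that Assumption 1 holds, $c\ne0$, $0<\nu\le n$ and $0\le\alpha<1$. Suppose also that some correction satisfies $G(\varphi)\ge(1-\alpha)G^*(\nu)$ for all errors with finite variances that satisfy Assumption 2. Then $(1-\alpha)\nu\le n\eta_k^2$. If $k\ge2$, then also $\alpha\ge2^{1-n}$.*

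*Proof.* The first claim follows from Theorem 2(i), because $G^*(\nu)\ge(\nu/n)G^*$.

For the second, change coordinates so that $K=I$ and $c=|c|e_1$. Let $\epsilon_j=\pm(\mu e_1+Le_2)$ with independent fair signs, and average over $\mu\sim N(0,L)$. Here
$$
G^*(\nu)=|c|^2\Big(1-\frac{\mu^2}{\nu+\mu^2+L^2}\Big),
$$
whose average is at least $|c|^2(1-1/L)$. On the other hand, $G(\varphi)=|c|^2-\mathbb E(\varphi-c^\top m)^2$. With probability $2^{1-n}$ all signs agree. On that event, even if the sign is revealed, the data carry information on $e_1^\top m$ only through $e_1^\top m\pm\mu$. The conditional variance of $e_1^\top m$ is then $L/(1+L)$. So the average of $G(\varphi)$ is at most $|c|^2\big(1-2^{1-n}L/(1+L)\big)$. Let $L\to\infty$. ∎

For $n\ge k+1$ we have $n\eta_k^2=n-2(k+1)+(k+1)^2/n$. Hence the cost of $2(k+1)$ replications in Theorem 3 is sharp to first order.

## 4 Effect of Skewness

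Simulation outputs such as waiting times are often skewed. The terms with $i\ne j$ in (4) then no longer vanish, but they are small under the following condition.

**Assumption 3.** The vectors $\epsilon_j$ are i.i.d. with mean zero and a positive definite covariance matrix. Every linear combination $w^\top\epsilon_1$ of unit variance has fourth moment at most $\kappa$ and a density bounded by $\kappa$.

All nondegenerate centered log-concave laws satisfy Assumption 3 with one absolute constant $\kappa$. The covariance matrix is still unknown and otherwise unrestricted.

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(i) There is a constant $C_\kappa$, depending only on $\kappa$, such that under Assumption 3 and for $n\ge C_\kappa p^2$,*
$$
G(\varphi_B)\ge(1-C_\kappa p^2/n)\,G_B^* .
$$

*(ii) Let $n$ be arbitrary. Suppose that $G(\varphi)\ge0$ for all i.i.d. centered error vectors whose linear combinations have kurtosis at most 6. Then $\varphi=0$ almost everywhere.*

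The proof is in Appendix C. By (i), the user need not know whether Assumption 2 or Assumption 3 applies, because the predictor is the same. For $p=1$, the required number of replications does not depend on the design.

Statement (ii) is in the spirit of Bahadur and Savage (1956), but it holds despite the moment bound. If the density is unrestricted, all outputs can fall into a narrow cluster that is not centered at the true response. Such outputs look precise and are misleading. Symmetry balances this event by its sign changes, and a density bound makes it sufficiently rare.

## 5 Conclusions

The advantage of adding simulation outputs to real data does not depend on knowing the law of the simulation errors. For symmetric errors with arbitrary dependence across design points, three replications are necessary and sufficient for a guaranteed improvement. The largest share of the known-covariance gain that can be guaranteed is exactly $\eta_k^2$, and it is $\eta_k$ for i.i.d. normal errors. A truncated plug-in predictor also retains the comparison with SK, at a cost of about $2(k+1)$ replications and an exponentially small term.

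Some questions remain. Like the theorem of Zou and Zhang, our results take the parameters of the two surfaces and the observation variance as known. For errors that are both symmetric and identically distributed, we locate the minimax share only between $\eta_k^2$ and $\eta_k$. Our lower bounds use dependence across design points, so they do not apply when independence is known in advance. The constants in Theorems 3 and 4 have not been computed.

## Appendix A. Proof of Theorem 2

We begin with a lower bound for an auxiliary estimation problem.

**Lemma 1.** *Let $c\ne0$, let $\epsilon_1,\dots,\epsilon_n$ be i.i.d. $N(0,\Sigma)$, and put $T=c^\top\Sigma^{-1}\sum_j\epsilon_j$. For every $\delta>0$ there is a prior on positive definite $\Sigma$ under which every randomized estimator $\psi$ based on $\epsilon_1,\dots,\epsilon_n$ satisfies*
$$
\mathbb E\Big[\frac{(\psi-T)^2}{n\,c^\top\Sigma^{-1}c}\Big]\ge1-\eta_k-\delta .
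$$
*The same bound holds if $\Sigma$ is multiplied by any fixed $L>0$.*

*Proof.* The last statement follows by rescaling the data and the estimator. By a linear change of coordinates, take $c=e_k$. After an orthogonal transformation of the $n$ replications, the problem is to estimate $c^\top\Sigma^{-1}\epsilon_1$ under squared error divided by $c^\top\Sigma^{-1}c$. Further observations can only reduce the Bayes risk of this problem, so we may assume $n\ge k+1$. Put $d=n-k+1\ge2$.

Parametrize $\Sigma$ by writing $\epsilon_j=(X_j,\ b^\top X_j+\lambda^{-1/2}\xi_j)$, with $X_j\sim N(0,I_{k-1})$ and $\xi_j\sim N(0,1)$ independent. Then $c^\top\Sigma^{-1}c=\lambda$. Take the independent priors $\lambda\sim\chi^2_\omega$ and $b=\tau b_0$, where $b_0\sim N(0,I_{k-1})$ and $\omega,\tau>0$.

Regress the last coordinates on the $X_j$. Let $X$ be the design matrix, $H$ the hat matrix, $\hat b$ the least squares estimate and $r$ the residual vector. With $v=b-\hat b$, the quantity to be estimated is $\lambda(r_1-X_1^\top v)$. The posterior density of $(\lambda,v)$ is proportional to
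$$
\lambda^{(\omega+n)/2-1}\exp\Big\{-\frac\lambda2\big(1+|r|^2+|Xv|^2\big)\Big\}\exp\Big\{-\frac{|\hat b+v|^2}{2\tau^2}\Big\}.
$$
Let $\tau\to\infty$. The variables $X$ and $r$ do not change, and $\hat b/\tau\to b_0$. The last factor is at most one and tends to a positive constant. By dominated convergence, the posterior density converges pointwise to that of
$$
\lambda\sim\frac{\chi^2_{\omega+d}}{1+|r|^2},\qquad v\mid\lambda\sim N\big(0,\lambda^{-1}(X^\top X)^{-1}\big).
$$
The first of these laws is also the true conditional law of $\lambda$ given $(X,r)$. Under the limit, the minimal posterior loss is
$$
H_{11}+r_1^2\Big(\mathbb E[\lambda\mid X,r]-\frac1{\mathbb E[\lambda^{-1}\mid X,r]}\Big)=H_{11}+\frac{2}{\omega+d}\,r_1^2\,\mathbb E[\lambda\mid X,r]. \tag{6}
$$
The lower limit of the minimal posterior losses is at least (6). To see this, pass to a subsequence along which the minimizers converge in $[-\infty,\infty]$ and apply Fatou's lemma.

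Now $\mathbb E[H_{11}]=(k-1)/n$ and $\mathbb E[\lambda r_1^2]=d/n$. By Fatou's lemma again, the lower limit of the Bayes risks is at least
$$
\frac{k-1}n+\frac{2d}{n(\omega+d)}.
$$
This tends to $(k+1)/n$ as $\omega\to0$. ∎

**Statements (i) and (ii).** We may assume $\eta>0$. Let the errors be i.i.d. $N(0,\Sigma)$. The Gaussian variable $R-T$ is uncorrelated with every $y_j$, hence independent of $\varphi$. Therefore
$$
G(\varphi)=2\,\mathbb E[T\varphi]-\mathbb E[\varphi^2]=n\,c^\top\Sigma^{-1}c-\mathbb E(\varphi-T)^2 .
$$
Since $m$ is independent of the errors, $\varphi$ is a randomized estimator in the sense of Lemma 1. Write $G_{L\Sigma}$ for the gain under covariance $L\Sigma$. Averaging over the prior of the lemma gives, for all $L>0$,
$$
\mathbb E\Big[\frac{L\,G_{L\Sigma}(\varphi)}{n\,c^\top\Sigma^{-1}c}\Big]\le\eta_k+\delta. \tag{7}
$$

Under the hypothesis of (ii), $L\,G_{L\Sigma}(\varphi)\ge\eta\,c^\top(K/L+\Sigma/n)^{-1}c$. Let $L\to\infty$ in (7), using monotone convergence, and then let $\delta\to0$. This gives $\eta\le\eta_k$ and proves (ii). It also proves (i) for $n\le k+1$.

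Now let $n\ge k+2$ and assume the hypothesis of (i). Apply it to $\epsilon_j=\pm\sqrt L\,v_j$, with fixed vectors $v_j$ and independent fair signs. Averaging over i.i.d. $v_j\sim N(0,\Sigma)$ produces normal errors with covariance $L\Sigma$. Hence
$$
L\,G_{L\Sigma}(\varphi)\ge\eta\,\mathbb E\Big[c^\top\Big(\frac KL+\frac1{n^2}\sum_jv_jv_j^\top\Big)^{-1}c\Big].
$$
As $L\to\infty$, the right side increases to $\eta\,n^2c^\top\Sigma^{-1}c/(n-k-1)$. So (7) gives $\eta/\eta_k\le\eta_k$.

**Statement (iii).** It suffices to treat $n=2$, since a correction may ignore the second replication. Let the errors have covariance $\Sigma_L=I+Lcc^\top$ with $L\ge1$. The vectors $\bar y$ and $(y_1-y_2)/2$ are independent and normal, with covariances $K+\Sigma_L/2$ and $\Sigma_L/2$. Let $\pi_L$ be $L$ times their joint density.

Both determinants grow linearly in $L$, and both precision matrices decrease to limits. So $\pi_L$ converges pointwise to a positive function $\pi_\infty$, and $\pi_L\le C\pi_\infty$ with $C$ independent of $L$. The integrals below include an average over the auxiliary variables.

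The conditional mean of $R$ is $\varphi_L=c^\top(K+\Sigma_L/2)^{-1}\bar y$. It tends to zero pointwise, and $\int\varphi_L^2\pi_L\le2$. The hypothesis says that
$$
\int\varphi^2\pi_L\le2\int\varphi\,\varphi_L\,\pi_L. \tag{8}
$$
By Cauchy–Schwarz the left side is at most 8, so $\int\varphi^2\pi_\infty\le8$ by Fatou's lemma. Dominated convergence then gives $\varphi\sqrt{\pi_L}\to\varphi\sqrt{\pi_\infty}$ in $L^2$. The functions $\varphi_L\sqrt{\pi_L}$ are bounded in $L^2$ and tend to zero pointwise, hence weakly. The right side of (8) therefore tends to zero, and $\int\varphi^2\pi_\infty=0$. ∎

## Appendix B. Proof of Theorem 3

The second inequality follows from the first, because $\mathrm{MSE}_{\text{SK-i}}(\nu)=\mathrm{MSE}_{\rm GPR}-G^*(\nu)$ is the smallest MSE of a linear predictor. We prove the first. Below, $C_1$ denotes absolute constants, and $n\ge10k$.

**Reduction.** The errors have the same law as $(\sigma_jv_j)_j$, where $(v_j)_j$ is a copy of the errors and the $\sigma_j$ are independent fair signs. Since $G^*(\nu)$ is convex in $D$, it suffices to treat fixed $v_j$. Then $D=n^{-2}\sum_jv_jv_j^\top$. The correction (5) is invariant under linear changes of coordinates, so we may also assume $K+D=I$. Put
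$$
\xi=\bar\epsilon,\qquad h=|\xi|^2/n,\qquad b^2=c^\top Dc .
$$
Then $\widehat V=I-\xi\xi^\top/n$. Since $\widehat V\succeq K$, we have $h<1$, and
$$
\widehat V^{-1}=I+\frac{\xi\xi^\top}{n(1-h)},\qquad\|\widehat V^{-1}\|=\frac1{1-h}.
$$

Let $\Delta=\varphi_{\rm tr}-c^\top\bar y$, and let $\nabla$ denote the gradient in $m$. Note that $\widehat V$ does not depend on $m$, and that $\Delta$ is Lipschitz in $m$. We have $G(c^\top\bar y)=|c|^2$ and $\operatorname{Cov}(m,R-c^\top m)=Dc$. So (1) and Gaussian integration by parts give
$$
|c|^2-G(\varphi_{\rm tr})=\mathbb E[J],\qquad J=\Delta^2+2(c^\top\xi)\Delta-2(Dc)^\top\nabla\Delta. \tag{9}
$$

For every $w$, we have $\mathbb Ee^{w^\top\xi}\le e^{w^\top Dw/2}$ and $\mathbb Ee^{w^\top\bar y}\le e^{|w|^2/2}$. Hence, in any fixed $L^r$ norm, $c^\top\xi$ and $c^\top D\xi$ are $O(b)$, while $|\xi|$ and $|\bar y|$ are $O(\sqrt k)$. Averaging the same bounds over $w\sim N(0,I/2)$ shows that $\mathbb Ee^{|\xi|^2/4}$ and $\mathbb Ee^{|\bar y|^2/4}$ are at most $2^{k/2}$. So the event $\mathcal E=\{|\xi|^2<n/2,\ |\bar y|^2<n/2\}$ satisfies
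$$
\mathbb P(\mathcal E^c)\le2^{1+k/2}e^{-n/8}\le2e^{-n/16}.
$$

**On $\mathcal E$.** Here $h<1/2$ and $t<1$. Define
$$
F=\frac{(c^\top\xi)(\xi^\top\bar y)}n,\qquad \Psi=(c^\top\xi)F-\frac{(c^\top\xi)(c^\top D\xi)}n .
$$
Then $\Delta=F/(1-h)$, and
$$
J=\frac{F^2}{(1-h)^2}+\frac{2\Psi}{1-h}\le2\Psi+4F^2+4h|\Psi|.
$$
By Hölder's inequality, $\mathbb E[F^2+h|\Psi|]\le C_1b^2k^2/n^2$. The fourth moments of a sum with random signs give
$$
\mathbb E\big[(c^\top\xi)^2|\xi|^2\big]=b^2\operatorname{tr}D+2c^\top D^2c-\frac2{n^4}\sum_j(c^\top v_j)^2|v_j|^2 .
$$
Since $m$ is centered and independent of $\xi$, and $D\preceq I$, it follows that
$$
\mathbb E[\Psi]\le\frac{b^2\operatorname{tr}D+c^\top D^2c}{n}\le\frac{(k+1)b^2}n .
$$

**Off $\mathcal E$.** Let $\chi=m^\top K^{-1}m\sim\chi^2_k$. From $\xi=\bar y-m$ and $\widehat V\succeq K$,
$$
\|\widehat V^{-1}\|=1+\frac{\xi^\top\widehat V^{-1}\xi}n\le1+2t+\frac{2\chi}n .
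$$
Thus $\|\widehat V^{-1}\|/\max\{1,t\}\le\Lambda:=3+2\chi/n$, and $|\varphi_{\rm tr}|\le\Lambda|c||\bar y|$. Differentiating (5) and using $|\widehat V^{-1}\bar y|^2\le nt\|\widehat V^{-1}\|$ gives $|\nabla\varphi_{\rm tr}|\le3\Lambda|c|$. Therefore
$$
|J|\le C_1\Lambda^2|c|^2\big(1+|\bar y|^2+|\xi|^2\big).
$$
By Cauchy–Schwarz, $\mathbb E[(|J|+2|\Psi|)1_{\mathcal E^c}]\le C_1ne^{-n/32}|c|^2$.

**Conclusion.** Inserting these estimates into (9) yields
$$
G(\varphi_{\rm tr})\ge|c|^2-\Big(\frac{2(k+1)}n+\frac{C_1k^2}{n^2}\Big)b^2-C_1ne^{-n/32}|c|^2 .
$$
Take $C\ge\max\{C_1,10\}$, so that $\nu\ge n/2$. For $x\in[0,1]$, convexity gives $(1+(n/\nu-1)x)^{-1}\le1-(1-\nu/n)x$. Applying this to the eigenvalues of $D$ shows that
$$
|c|^2/2\le G^*(\nu)=c^\top\big(I+(n/\nu-1)D\big)^{-1}c\le|c|^2-(1-\nu/n)b^2 .
$$
Hence $G(\varphi_{\rm tr})\ge(1-2C_1ne^{-n/32})\,G^*(\nu)$. For $C$ large enough, $2C_1ne^{-n/32}\le e^{-n/C}$ for all $n\ge C$. ∎

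## Appendix C. Proof of Theorem 4

**Statement (i).** Here $C$ denotes constants that depend only on $\kappa$. The $u_j$ are i.i.d. and centered. Change coordinates so that $\operatorname{Cov}(u_j)=I_p$, and write $c$ for $c_B$. Then $G_B^*=n|c|^2$, and $\mathbb E[q]\ge|c|^2/n$ by Jensen's inequality.

For a unit vector $w$, the variable $w^\top u_j$ is the sum of a normal variable and an independent linear combination of errors. One of the two has variance at least $1/2$. Hence the density and the fourth moment of $w^\top u_j$ are at most $C$.

We use the following case of Mourtada (2022, Theorem 4). Let $X_1,\dots,X_N$ be i.i.d. in $\mathbb R^p$, with $\mathbb E[X_1X_1^\top]=I$ and $\mathbb P(|w^\top X_1|\le x)\le C_0x$ for all unit $w$ and all $x>0$. If $N\ge6p$, then
$$
\mathbb P\Big(\lambda_{\min}\Big(N^{-1}\sum_jX_jX_j^\top\Big)\le x\Big)\le(C_0'x)^{N/6},\qquad0<x<1,
$$
where $C_0'$ depends only on $C_0$. Put $P=(\sum_{j\ge3}u_ju_j^\top)^{-1}$ and $\varrho=\|P\|$. For $n-2\ge30p$, the cited bound gives $\mathbb E[\varrho^4]\le Cn^{-4}$.

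By exchangeability it suffices to bound the $(1,2)$ term of (4). Let $U=(u_1,u_2)$ and
$$
x=U^\top Pc,\qquad Q=(I_2+U^\top PU)^{-1},\qquad h=u_1^\top Pu_2,\qquad d_i=(1+u_i^\top Pu_i)^{-1}.
$$
The Woodbury identity gives
$$
q=c^\top Pc-x^\top Qx,\qquad u_1^\top A^{-1}u_2=-Q_{12},\qquad U^\top A^{-1}c=Qx .
$$
Let $Q_0=\operatorname{diag}(d_1,d_2)$, and let $E$ be the $2\times2$ matrix that exchanges coordinates. Then $Q=Q_0-hQ_0EQ$, and $Q$ and $Q_0$ have norm at most one. Thus
$$
\|Q-Q_0\|\le|h|,\qquad\|Q-Q_0+hd_1d_2E\|\le h^2 .
$$
It follows, with absolute implied constants, that
$$
\begin{aligned}
q\,u_1^\top A^{-1}u_2&=c^\top Pc\,\big(hd_1d_2+O(h^2)\big)+O\big(|h||x|^2\big),\\
(Qx)_1(Qx)_2&=d_1d_2x_1x_2-hd_1d_2\,(d_1x_1^2+d_2x_2^2)+O\big(h^2|x|^2\big).
\end{aligned}
$$

Now condition on $P$, and put $\mu=\mathbb E[d_1u_1]=-\mathbb E[(1-d_1)u_1]$. Since $0\le1-d_1\le\varrho|u_1|^2$, Cauchy–Schwarz in each direction gives $|\mu|\le Cp\varrho$. By the independence of $u_1$ and $u_2$ and the fourth moment bound,
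$$
\begin{gathered}
\mathbb E[hd_1d_2]=\mu^\top P\mu\le Cp^2\varrho^3,\qquad \mathbb E[h^2]\le p\varrho^2,\qquad \mathbb E\big[|h||x|^2\big]\le C\sqrt p\,\varrho^3|c|^2,\\
\mathbb E[d_1d_2x_1x_2]=(c^\top P\mu)^2\le Cp^2\varrho^4|c|^2,\qquad \mathbb E\big[h^2|x|^2\big]\le Cp\varrho^4|c|^2,\\
\big|\mathbb E[hd_1^2d_2x_1^2]\big|=\big|\mathbb E[d_1^2x_1^2\,u_1^\top P\mu]\big|\le Cp\varrho^4|c|^2 .
\end{gathered}
$$
Averaging over $P$, we obtain
$$
\big|\mathbb E[q\,u_1^\top A^{-1}u_2]\big|\le\frac{Cp^2|c|^2}{n^3},\qquad
\big|\mathbb E[(Qx)_1(Qx)_2]\big|\le\frac{Cp^2|c|^2}{n^4}.
$$
So the sum in (4) is at most $Cp^2|c|^2$, and $G(\varphi_B)\ge(\eta_p^2-Cp^2/n)\,G_B^*$. Since $\eta_p^2\ge1-4p/n$, this proves (i).

**Statement (ii).** We use the method of Blyth (1951). Let the errors be i.i.d. with law
$$
\tfrac12N(\tau c,I)+\tfrac12N(-\tau c,\sigma^2I).
$$
This law is centered. Every normal variable $X$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$, so each linear combination of the errors has kurtosis at most 6.

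Average over $\tau\sim N(0,L)$ with $L\ge1$. The hypothesis gives $\mathbb E[\varphi^2]\le2\,\mathbb E[R\varphi]$, and so
$$
\mathbb E[\varphi^2]\le4\operatorname{Var}\big(\mathbb E[R\mid y_1,\dots,y_n]\big).
$$
Using only independent randomization, the data can be generated from $m+\tau c$ and $n$ copies of $m-\tau c$ observed with independent $N(0,\sigma^2I)$ noise. As $\sigma\to\infty$, the variance of the conditional mean of $R$ given these Gaussian vectors tends to $c^\top(K+Lcc^\top)^{-1}c\le1/L$. Hence $\limsup_{\sigma\to\infty}\mathbb E[\varphi^2]\le4/L$.

With probability $2^{-n}$, all errors come from the first component. Let $\mathbb E_0$ denote expectation given this event when $L=1$. The $N(0,L)$ density is at least $L^{-1/2}$ times the $N(0,1)$ density, so $\mathbb E[\varphi^2]\ge2^{-n}L^{-1/2}\,\mathbb E_0[\varphi^2]$. Therefore $\mathbb E_0[\varphi^2]\le2^{n+2}L^{-1/2}$ for every $L\ge1$, and $\mathbb E_0[\varphi^2]=0$. Under $\mathbb E_0$ the data have a positive density, so $\varphi=0$ almost everywhere. ∎
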